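# Sharp Thresholds for Model-Free Monte Carlo under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The known error bounds for the model-free Monte Carlo (MFMC) estimator require a batch of transitions that is dense in the whole state-action space. We ask what can be guaranteed when the batch is dense only along the trajectories of the evaluated policy. Let $\gamma$ be the discount factor and $L$ the Lipschitz constant of the closed loop, and suppose that $m$ trajectories of the policy can be matched to the batch at average distance $\alpha$. For the $\ell_s$ norm in unrestricted dimension, we show that the minimax error has order

$$m^{-1/2}+\sum_{t\ge0}\gamma^t\min\{1,(\kappa_sL)^t\alpha\},\qquad \kappa_s=2^{\max(1/s,\,1-1/s)}.$$

The usual condition $\gamma L<1$ for an error linear in $\alpha$ thus becomes $\gamma L<1/2$ for general norms and $\gamma L<1/\sqrt2$ for the Euclidean norm. No estimator improves these thresholds. The nearest-neighbour rule of MFMC attains the first, and a randomized rule attains the second. The same thresholds govern policy search.

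## 1 Introduction

We study discounted stochastic control in batch mode. The only information about the system is a set of $n$ one-step transitions $\{(x^l,u^l,c^l,y^l)\}_{l=1}^n$, each made of a state, an action, a cost and a successor state. Fonteneau and Prashanth (2014) search for a good policy by evaluating candidates with the MFMC estimator. This estimator builds $p$ artificial trajectories of length $T$, appending at each step the nearest transition not yet used. When $\gamma L<1$, they bound its bias by a truncation term plus a multiple of the *dispersion* $\alpha_{pT}(\mathcal P_n)$. The dispersion is the largest distance from a state-action pair to its $pT$-th nearest neighbour in the batch.

That supremum includes pairs which the policy never visits, so one distant hole in the batch makes the bound useless. Can it be replaced by an average along the policy's own trajectories?

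We show that it can when $\gamma L<1/2$, and that otherwise it cannot, for MFMC or for any other estimator. If $\gamma L>1/2$, the best possible dependence on the averaged dispersion $\alpha$ is

$$\alpha^{\log(1/\gamma)/\log(2L)}.$$

The loss occurs even for contracting systems. For $\gamma=0.95$ and $L=0.9$, the exponent is about $0.087$.

The factor 2 has a simple origin. An artificial trajectory at distance $e$ from the true one may find its nearest transition on the wrong side, at distance $2e$ from the truth. It seems that an estimator should be able to avoid this by looking ahead in the batch. Our lower bound shows that rare disturbances make the wrong side statistically indistinguishable from the right one. Only the geometry of the norm can reduce the factor. In Euclidean space it drops to $\sqrt2$, and reaching this value requires a different selection rule.

To our knowledge, these are the first matching upper and lower bounds for evaluating a policy in a Lipschitz stochastic system under a purely metric, single-policy coverage condition. They match up to constants depending only on $\gamma$ and $L$.

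## 2 Related work

Our results concern batch mode reinforcement learning in metric spaces and lower bounds for off-policy evaluation.

MFMC is due to Fonteneau et al. (2010, 2013), whose bounds use the global dispersion. The comparison of an artificial trajectory with a true one driven by the same disturbances comes from their analysis. For deterministic systems, Fonteneau et al. (2009) optimize over chains of transitions, and Tang et al. (2020) give intervals whose width is bounded by a global covering radius. Giegrich et al. (2023) prove consistency of nearest-neighbour resampling under a support condition. Haußmann et al. (2026) obtain minimax rates for fitted Q-iteration when the data density is bounded below. Li and Jiang (2026) give dimension-free, data-dependent bounds for sequential reweighting. They stress that the relevant notion of coverage can involve approximate dynamics rather than the true ones. We determine, for Lipschitz systems, the cost of covering only the true ones.

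Geometric error amplification is known to be unavoidable under value function approximation (Wang et al., 2021; Foster et al., 2022; Jia et al., 2024). From Foster et al. we borrow the idea of hiding a planted set of states among data that the policy does not reach. Here the planting must respect a Lipschitz bound for every value of the disturbance, and it must produce the exact amplification factor.

Three further ingredients come from other fields. Our Euclidean rule samples from the penalized synthetic control weights of Abadie and L'Hour (2021). The moment inequality behind the $\ell_s$ rule is classical (Wells and Williams, 1975). We control the depletion of the batch by a standard alternating-path argument. The resulting estimate is a stochastic relative of the resource augmentation bound for greedy matching of Arndt et al. (2023).

## 3 The Setting

Let $\mathcal X$ and $\mathcal U$ be the state and action spaces. Their product $\mathcal Z$ is a subset of a finite-dimensional space with norm $\|\cdot\|$. Writing $z_t=(x_t,u_t)$, the system evolves as

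$$x_{t+1}=f(z_t,w_t),$$

where the disturbances $w_t$ are i.i.d. with law $p_{\mathcal W}$. Each step costs $c(z_t,w_t)\in[0,1]$. The initial state has a known law, which may be a point mass.

For a policy $\mu:\mathcal X\to\mathcal U$, define the closed-loop map and the true trajectory by

$$F(z,w)=\big(f(z,w),\mu(f(z,w))\big),\qquad Z_0=(x_0,\mu(x_0)),\qquad Z_{t+1}=F(Z_t,w_t).$$

The cost-to-go is $J^\mu=\mathbb E\sum_{t\ge0}\gamma^tc(Z_t,w_t)$, with $\gamma\in(0,1)$.

The system $(f,c,p_{\mathcal W})$ is unknown. We observe $\mathcal F_n=\{(z^l,c^l,y^l)\}_{l=1}^n$, where $c^l=c(z^l,w^l)$ and $y^l=f(z^l,w^l)$. As in Fonteneau and Prashanth (2014), the *design* $\mathcal P_n=(z^l)_{l=1}^n$ is fixed and the $w^l$ are i.i.d. with law $p_{\mathcal W}$. Design points may repeat.

Fix a truncation horizon $T$. Each time $t<T$ has a *pool* $I_t$ of indices. We treat two kinds of batch.

- **Pooled.** Every $I_t$ equals $\{1,\dots,n\}$. This is the original setting of MFMC.
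- **Staged.** The $I_t$ are disjoint and are fixed together with the design, as when data are collected separately for each time step.

## 4 Algorithm Structure

We allow two changes to MFMC. The number of artificial trajectories may decrease with time, and the next transition may be drawn at random. A *selection rule* maps a query $q$ and a nonempty set $S$ of indices to a probability vector $\lambda$ on $S$. It uses only $q$ and the locations $(z^l)_{l\in S}$.

**Algorithm 1 (MFMC with a selection rule).**

*Input:* $\mathcal F_n$, $\mu$, a selection rule, and integers $p_0\ge p_1\ge\dots\ge0$ with $p_t=0$ for $t\ge T$.

1. For $i=1,\dots,p_0$, draw an initial state $x^i_0$. Then, for $t=0,1,\dots$ as long as $p_t\ge i$:
   - form the query $q^i_t=(x^i_t,\mu(x^i_t))$;
   - let $S^i_t$ be the set of unused indices in $I_t$;
   - draw $l^i_t\in S^i_t$ according to the rule and mark it as used;
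   - set $x^i_{t+1}=y^{l^i_t}$.
2. Return
$$\hat J=\sum_{t:\,p_t\ge1}\frac{\gamma^t}{p_t}\sum_{i=1}^{p_t}c^{l^i_t}.$$

With a pooled batch, the nearest-neighbour rule and $p_t=p$ for $t<T$, this is Algorithm 2 of Fonteneau and Prashanth (2014).

## 5 Selection Rules

The rule does not know which design point is closest to the true trajectory. It should therefore avoid moving far from any of them.

**Definition 1.** A selection rule is a *$\kappa$-rule* if its output always satisfies

$$\sum_{l\in S}\lambda_l\|z^l-z^{l'}\|\le\kappa\,\|q-z^{l'}\|\qquad\text{for all }l'\in S.\tag{1}$$

We consider three rules.

**MFMC-NN.** Choose the point nearest to $q$, breaking ties by the lowest index.

**MFMC-SC.** For the Euclidean norm, choose the probability vector $\lambda$ that minimizes the synthetic control objective

$$\sum_{l\in S}\lambda_l\|z^l-q\|^2+\Big\|\sum_{l\in S}\lambda_lz^l-q\Big\|^2.\tag{2}$$

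**MFMC-LP.** For the $\ell_s$ norm, $1\le s\le\infty$, choose a probability vector satisfying the linear inequalities (1) with $\kappa=\kappa_s:=2^{\max(1/s,\,1-1/s)}$.

In the last two rules, if several vectors qualify, take the one of least Euclidean norm.

**Lemma 1.** *MFMC-NN is a 2-rule for every norm. MFMC-SC is a $\sqrt2$-rule. The inequalities defining MFMC-LP are always feasible.*

## 6 Main Results

### 6.1 Analysis of the MFMC estimator

**(A1)** For some $L>0$ and all $z,z',w$,

$$\|F(z,w)-F(z',w)\|\le L\|z-z'\|,\qquad|c(z,w)-c(z',w)|\le\|z-z'\|.$$

**(A2)** The set $\mathcal Z$ is bounded.

The Lipschitz constant of the cost is set to 1 by scaling the norm. The assumptions of Fonteneau and Prashanth (2014) then give (A1) for the norm $\|x\|_{\mathcal X}+\|u\|_{\mathcal U}$, with $L=L_f(1+L^\theta)$ in their notation.

**Definition 2 (Dispersion along a policy).** Let $1\le m\le\min_t|I_t|$ and $t<T$.

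- For a pooled batch, $a_t$ is the expected distance from $Z_t$ to its $m$-th nearest neighbour in $\mathcal P_n$.
- For a staged batch, let $\xi_1,\dots,\xi_m$ be independent copies of $Z_t$ and put
$$a_t=\mathbb E\min_\sigma\frac1m\sum_{j=1}^m\|\xi_j-z^{\sigma(j)}\|,$$
where $\sigma$ ranges over the injections of $\{1,\dots,m\}$ into $I_t$.

In both cases, the *$m$-dispersion along $\mu$* is $\alpha^\mu_m=(1-\gamma)\sum_{t<T}\gamma^ta_t$.

The pooled version replaces the supremum in the usual dispersion by an average, so it is at most $\alpha_m(\mathcal P_n)$. The staged $a_t$ is at most the expected distance to the $m$-th nearest neighbour in $I_t$, and it can be far smaller. For example, if $Z_t$ is uniform on $N$ isolated points, each appearing once in the pool, then $a_t\le(m/N)\operatorname{diam}\mathcal Z$.

Our bounds are expressed through the function

$$\varphi_K(\alpha)=\sum_{t\ge0}\gamma^t\min\{1,K^t\alpha\}.$$

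Splitting the sum where $K^t\alpha$ reaches 1 shows that, for $0<\alpha\le1/2$,

$$\varphi_K(\alpha)\asymp\begin{cases}\alpha&\text{if }\gamma K<1,\\ \alpha\log(1/\alpha)&\text{if }\gamma K=1,\\ \alpha^{\log(1/\gamma)/\log K}&\text{if }\gamma K>1,\end{cases}\tag{3}$$

with constants depending on $\gamma$ and $K$.

**Theorem 1.** *Assume (A1)–(A2). Run Algorithm 1 on a pooled or staged batch with a $\kappa$-rule, where $\kappa\le2$, and with $\sum_tp_t\le m/8$. Then*

$$\mathbb E|\hat J-J^\mu|\le\frac8{1-\gamma}\,\varphi_{\kappa L}(\alpha^\mu_m)+M,\qquad M:=\sum_{t\ge0}\frac{\gamma^t}{\sqrt{1+p_t}}.$$

*If $\gamma^T\le m^{-1/2}$ and $p_t=\lfloor(1-\gamma)\gamma^tm/8\rfloor$ for $t<T$, then $M\le7(1-\gamma)^{-3/2}m^{-1/2}$.*

In particular, when $\gamma L<1/2$, the unmodified MFMC estimator has error $O(\alpha^\mu_{8pT}+p^{-1/2}+\gamma^T)$, however sparse the batch is away from the policy's trajectories.

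### 6.2 Analysis of arbitrary estimators

An *estimator* is any randomized function of the batch. It may also use the spaces, the norm, the policy, the initial law, the pools, and the numbers $\gamma,L,m,T,\alpha$.

**Theorem 2.** *Fix $s\in[1,\infty]$, $L>0$, $\alpha\in(0,1]$, integers $m,T\ge1$, and either kind of batch. There are a bounded space $\mathcal Z$ with the $\ell_s$ norm, a policy $\mu$, a fixed initial state and a design with the following property. For every estimator $\hat J$, some system satisfying (A1) and $\max_{t<T}a_t\le\alpha$ has*

$$\mathbb E|\hat J-J^\mu|\ge\frac{\gamma\min\{1,\kappa_sL\}}{32}\,\varphi_{\kappa_sL}(\alpha).$$

Define the minimax error

$$\mathcal E_s(m,\alpha)=\sup\,\inf_{\hat J}\,\sup\,\mathbb E|\hat J-J^\mu|.$$

The outer supremum is over bounded spaces with the $\ell_s$ norm in any finite dimension, policies, initial laws and designs. The inner one is over systems satisfying (A1) and $\alpha^\mu_m\le\alpha$.

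**Corollary 1.** *Let $\gamma^T\le m^{-1/2}$ and $\alpha\in(0,1]$. For both kinds of batch,*

$$\mathcal E_s(m,\alpha)\asymp\varphi_{\kappa_sL}(\alpha)+m^{-1/2},$$

*with constants depending only on $\gamma$ and $L$. If the outer supremum ranges over all norms, the same holds with $\kappa_s$ replaced by 2.*

By (3), an error of order $\alpha+m^{-1/2}$ is attainable exactly under the following conditions.

| Norm | Condition | Rule attaining the minimax rate |
|---|---|---|
| Arbitrary, or $\ell_1$, or $\ell_\infty$ | $\gamma L<1/2$ | MFMC-NN |
| Euclidean | $\gamma L<1/\sqrt2$ | MFMC-SC |
| $\ell_s$ | $\gamma L<1/\kappa_s$ | MFMC-LP |

**Remark 1.** The hard instances grow as $\alpha\to0$. Consider staged batches with $m=\lceil\alpha^{-2}\rceil$ and $T=O(\log(1/\alpha))$. Then $\log n=O(\log^2(1/\alpha))$, and for $s\in\{2,\infty\}$ the dimension can be taken polylogarithmic in $1/\alpha$ (Appendix B.4). For these norms, the exponent of $\alpha$ therefore cannot be improved by paying factors polynomial in $\log n$ and in the dimension. Our pooled instances are much larger and do not support this stronger conclusion.

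**Remark 2.** The hard instances also have large diameter, but the thresholds do not depend on this. Shrinking the space and the costs by a common factor preserves (A1) and the ratio of the error to $\alpha$. The diameter in the construction does not depend on $m$, so $m$ can then be taken arbitrarily large. Hence, when $\gamma\kappa_sL\ge1$, no bound $C(\alpha+m^{-1/2})$ holds even for diameter at most 1.

The proofs are in Appendices A and B.

## 7 Illustration

A one-dimensional example shows that MFMC-NN misses the Euclidean threshold. Let $1/2<L<1$ and take a single action, with

$$\mathcal X=[0,(2L)^T\alpha],\qquad f(x)=Lx,\qquad c(x)=\min\{1,x\},\qquad x_0=0.$$

The true trajectory stays at 0, so $J^\mu=0$. The batch is staged. Pool 0 contains $m$ copies of $\alpha$. Pool $t\ge1$ contains $m$ copies of $(2L)^t\alpha$, followed by $m$ copies of 0. Thus $a_0=\alpha$, and $a_t=0$ for $t\ge1$. Take $p_t=p\ge1$ for $t<T$, with $pT\le m/8$.

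After the point $(2L)^{t-1}\alpha$ is used, the next query lies midway between 0 and $(2L)^t\alpha$. MFMC-NN chooses the latter point every time and returns

$$\sum_{t<T}\gamma^t\min\{1,(2L)^t\alpha\}.$$

The ties are inessential, since $2L$ can be replaced in the design by a slightly smaller number. MFMC-SC chooses each side with probability $1/2$, and stays at 0 once it gets there. Its expected position at time $t$ is $L^t\alpha$, so its expected error is at most $\alpha/(1-\gamma L)$.

For $\gamma=0.95$, $L=0.9$, $\alpha=10^{-6}$ and $T=200$, these formulas give an error above $5.8$ for MFMC-NN and an expected error below $7\times10^{-6}$ for MFMC-SC.

## 8 Extension to Policy Search

Let $\{\mu^\theta:\theta\in\Theta\}$ be a finite class of policies, each satisfying (A1) with the same known $L$. Some of them may be poorly covered by the batch. Following the principle of pessimism (Jin et al., 2021), we penalize each estimate by the gaps $\psi^i_t=\|z^{l^i_t}-q^i_t\|$ observed while computing it. Put

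$$\hat B^\theta=\sum_{t:\,p_t\ge1}\frac{\gamma^t}{p_t}\sum_{i=1}^{p_t}\min\Big\{1,\sum_{j\le t}L^{t-j}\psi^i_j\Big\},\qquad\hat\theta\in\arg\min_{\theta}\big(\hat J^\theta+\hat B^\theta\big).$$

**Theorem 3.**

*(i) Under the conditions of Theorem 1, with $\sqrt2\le\kappa\le2$, every $\theta\in\Theta$ satisfies*

$$\mathbb EJ^{\hat\theta}-J^\theta\le\frac{110}{1-\gamma}\,\varphi_{\kappa L}\big(\alpha^{\mu^\theta}_m\big)+2\sqrt{2\ln(2|\Theta|)}\;M.$$

*(ii) The lower bound of Theorem 2 also holds for the expected regret of any procedure that chooses between two given policies, both satisfying (A1) and $\max_{t<T}a_t\le\alpha$.*

**Remark 3.** Noise is essential to the lower bounds. For a deterministic system with a fixed initial state, the penalty bounds the error of any chain of transitions, up to truncation. One may then choose the chain with the least penalty, in the spirit of Fonteneau et al. (2009). The chain through the design points nearest to the true trajectory has gaps at most $a_t+La_{t-1}$, with $a_{-1}=0$. The error is therefore $O(\varphi_L(\alpha^\mu_m)+\gamma^T)$, and the threshold returns to $\gamma L<1$.

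## 9 Conclusions

Requiring the batch to cover only the evaluated policy multiplies the effective Lipschitz constant by a factor determined by the norm. This factor is 2 in general and $\sqrt2$ in Euclidean space. Artificial trajectories built one step at a time, with a suitable selection rule, attain the resulting minimax rate.

Our rates are uniform over dimensions, and we have not determined the threshold in a fixed dimension greater than one. On the real line it is $\gamma L<1$: randomizing between the two neighbours of the query so as to preserve its mean gives a 1-rule, if queries outside the range of the points go to the nearest one. We have also not treated designs that depend on the disturbances, such as consecutive steps of logged episodes.

# Appendix

## A Error of the MFMC estimator

### A.1 Proof of Lemma 1

*MFMC-NN.* If $z^l$ is nearest to $q$, then $\|z^l-z^{l'}\|\le\|z^l-q\|+\|q-z^{l'}\|\le2\|q-z^{l'}\|$.

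For the other two rules, translate so that $q=0$.

*MFMC-SC.* Let $\lambda$ minimize (2) and put $\bar z=\sum_l\lambda_lz^l$. The derivative of (2) in the direction of the vertex $l'$ of the simplex is nonnegative, which means that

$$\|z^{l'}\|^2+2\langle\bar z,z^{l'}\rangle\ge\sum_l\lambda_l\|z^l\|^2+2\|\bar z\|^2.$$

Consequently,

$$\sum_l\lambda_l\|z^l-z^{l'}\|^2=\sum_l\lambda_l\|z^l\|^2-2\langle\bar z,z^{l'}\rangle+\|z^{l'}\|^2\le2\|z^{l'}\|^2.$$

Jensen's inequality gives (1) with $\kappa=\sqrt2$.

*MFMC-LP.* For $s=\infty$, the nearest neighbour is feasible. Let $s<\infty$ and let $\nu$ be a probability vector on $S$. Consider the operator from $L^s(\nu)$ to $L^s(\nu\otimes\nu)$ that sends $h$ to $(l,l')\mapsto h(l)-h(l')$. Its norm is at most 2 for the exponents 1 and $\infty$, and at most $\sqrt2$ for the exponent 2. By Riesz–Thorin interpolation, it is at most $\kappa_s$ for the exponent $s$.

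Apply this bound to each coordinate of $z^l$ and sum. This gives $\nu^\top A\nu\le0$, where

$$A_{ll'}=\|z^l-z^{l'}\|^s-\kappa_s^s\|z^{l'}\|^s.$$

Hence $\max_\nu\min_\lambda\lambda^\top A\nu\le0$. By the minimax theorem, some probability vector $\lambda$ satisfies $\sum_l\lambda_lA_{ll'}\le0$ for all $l'$. Jensen's inequality gives (1). ∎

### A.2 Proof of Theorem 1

We need two preliminary lemmas. For $i\le p_t$, put $W^i_t=w^{l^i_t}$. Define the *shadow trajectories* by $Z^i_0=q^i_0$ and $Z^i_{t+1}=F(Z^i_t,W^i_t)$.

**Lemma 2.** *The shadow trajectories, with their disturbances, are independent truncated copies of the true trajectory. The $i$-th one is independent of the construction of the artificial trajectories $1,\dots,i-1$.*

*Proof.* Let the history consist of the initial states drawn so far, the indices selected so far, and the disturbances of those indices. We claim that, given the history, the disturbances of the unused indices are i.i.d. with law $p_{\mathcal W}$.

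This holds at the start. The next index is a function of the history, the fixed design and fresh randomness, so conditioning on it preserves the claim. Its disturbance therefore has law $p_{\mathcal W}$, independently of the history and the index. Revealing it leaves the other unused disturbances i.i.d., which proves the claim by induction.

Thus each $W^i_t$, and likewise each $x^i_0$, is independent of everything revealed before it. The $i$-th shadow trajectory is a function of $x^i_0$ and $(W^i_t)_t$ alone. ∎

For a set $S$ of indices, write $d(z,S)=\min_{l\in S}\|z-z^l\|$.

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be points and $0\le r<m$. Let $\sigma:\{1,\dots,m\}\to I$ and $\pi:\{1,\dots,r\}\to I$ be injective, and let $S$ be the set of indices in $I$ outside the range of $\pi$. Then*

$$\sum_{j>r}d(\xi_j,S)\le\sum_{j\le m}\|\xi_j-z^{\sigma(j)}\|+\sum_{j\le r}\|\xi_j-z^{\pi(j)}\|.$$

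*Proof.* Form the bipartite multigraph between $\{1,\dots,m\}$ and $I$ whose edges are those of $\sigma$ and $\pi$. All degrees are at most 2. Each $j>r$ has degree 1, so it is an end of a path component whose edges alternate between $\sigma$ and $\pi$.

Follow this path from $j$. Whenever it enters a vertex of $\{1,\dots,m\}$ by a $\pi$-edge, it continues by a $\sigma$-edge. It therefore ends at an index with no $\pi$-edge, that is, in $S$. In particular, distinct $j>r$ lie on distinct paths. By the triangle inequality, $d(\xi_j,S)$ is at most the length of the path from $j$. Summing over $j>r$ proves the lemma. ∎

**Proof of Theorem 1.** Since $\sum_tp_t\le m/8$, no pool is ever exhausted. For $i\le p_t$, put

$$D^i_t=\|z^{l^i_t}-Z^i_t\|,\qquad\rho^i_t=d(Z^i_t,S^i_t),\qquad e_t=\max_{i\le p_t}\mathbb ED^i_t,$$

with $D^i_{-1}=e_{-1}=0$. These quantities are finite by (A2). For $t\ge1$ we have $q^i_t=F(z^{l^i_{t-1}},W^i_{t-1})$, so (A1) gives

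$$\|q^i_t-Z^i_t\|\le LD^i_{t-1}.\tag{4}$$

This also holds for $t=0$.

*One step.* Condition on the history before $l^i_t$ is drawn. It determines $q^i_t$, $Z^i_t$ and $S^i_t$. Let $l'\in S^i_t$ attain $\rho^i_t$. By (1), the conditional mean of $D^i_t$ is at most

$$\kappa\|q^i_t-z^{l'}\|+\rho^i_t\le\kappa\|q^i_t-Z^i_t\|+(\kappa+1)\rho^i_t.$$

Using (4), $i\le p_t\le p_{t-1}$ for $t\ge1$, and $\kappa\le2$, we obtain

$$\mathbb ED^i_t\le\kappa Le_{t-1}+3\,\mathbb E\rho^i_t.\tag{5}$$

*Depletion.* In a pooled batch, fewer than $m$ indices have been used, so one of the $m$ nearest neighbours of $Z^i_t$ is still available. By Lemma 2, $\mathbb E\rho^i_t\le a_t$.

In a staged batch, $S^i_t=I_t\setminus\{l^1_t,\dots,l^{i-1}_t\}$, and this set is independent of $Z^i_t$ by Lemma 2. Apply Lemma 3 with $r=i-1$. For $j<i$, take $\xi_j=Z^j_t$ and $\pi(j)=l^j_t$. Let $\xi_i,\dots,\xi_m$ be fresh independent copies of $Z_t$, and let $\sigma$ be an optimal matching of all $m$ points.

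The $m$ points are i.i.d., so $\sigma$ has expected total length $ma_t$. Each fresh point has expected distance $\mathbb E\rho^i_t$ to $S^i_t$. Hence

$$(m-i+1)\,\mathbb E\rho^i_t\le ma_t+(i-1)e_t.$$

Since $i\le p_t\le m/8$, for both kinds of batch we have

$$\mathbb E\rho^i_t\le\frac87\Big(a_t+\frac{p_t}me_t\Big).\tag{6}$$

*The recursion.* Combining (5) and (6) gives $(1-4p_t/m)\,e_t\le\kappa Le_{t-1}+4a_t$. Moreover, $\prod_t(1-4p_t/m)\ge1-4\sum_tp_t/m\ge1/2$. Therefore

$$e_t\le8\sum_{j\le t}(\kappa L)^{t-j}a_j.\tag{7}$$

Set $a_j=0$ for $j\ge T$. The function $\min\{1,\cdot\}$ is subadditive and $\varphi_{\kappa L}$ is concave, so for every $C\ge1$,

$$\sum_{t\ge0}\gamma^t\min\Big\{1,C\sum_{j\le t}(\kappa L)^{t-j}a_j\Big\}\le C\sum_{j\ge0}\gamma^j\varphi_{\kappa L}(a_j)\le\frac C{1-\gamma}\varphi_{\kappa L}(\alpha^\mu_m).\tag{8}$$

*Conclusion.* Define $\tilde J$ like $\hat J$, with $c(Z^i_t,W^i_t)$ in place of $c^{l^i_t}$. These two costs differ by at most $\min\{1,D^i_t\}$. By (7) and (8),

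$$\mathbb E|\hat J-\tilde J|\le\frac8{1-\gamma}\varphi_{\kappa L}(\alpha^\mu_m).$$

By Lemma 2, the term of $\tilde J$ at time $t$ averages $p_t$ independent copies of the true cost at that time. Thus

$$\mathbb E|\tilde J-J^\mu|\le\sum_{t:\,p_t\ge1}\frac{\gamma^t}{2\sqrt{p_t}}+\sum_{t:\,p_t=0}\gamma^t\le M.$$

Finally, the stated choice of $p_t$ satisfies $\sum_tp_t\le m/8$ and gives

$$M\le\sqrt{\frac8{(1-\gamma)m}}\;\frac1{1-\sqrt\gamma}+\frac{\gamma^T}{1-\gamma}\le\frac7{(1-\gamma)^{3/2}\sqrt m}.\qquad∎$$

## B Lower bound for arbitrary estimators

The state space consists of layers, each containing a star with many leaves. The true trajectory moves along a hidden set of leaves. Every other leaf usually leads to the centre of the next star, but occasionally leads to a random leaf. These rare transitions conceal the hidden set.

### B.1 Construction

Take $\mathcal U=\{0\}$, so that there is one policy and $\mathcal Z$ is identified with $\mathcal X$. Write $\kappa=\kappa_s$ and put

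$$\delta_t=(\kappa L)^t\alpha,\qquad r_{t+1}=L\delta_t=\delta_{t+1}/\kappa\qquad(t\ge0).$$

Let $H\ge1$ be the least integer for which $\Phi:=\sum_{t=1}^H\gamma^t\min\{1,\delta_t\}$ is at least half of the corresponding infinite sum. Since $\min\{1,ab\}\ge\min\{1,a\}\min\{1,b\}$,

$$\Phi\ge\tfrac12\gamma\min\{1,\kappa L\}\,\varphi_{\kappa L}(\alpha).\tag{9}$$

Set

$$R=\max\{1,r_1,\dots,r_H\},\qquad\eta=\min\Big\{\frac\alpha{2R(H+1)},\frac\Phi{4H^2}\Big\}\le\frac14.$$

Each layer will have $g$ hidden leaves, and each leaf will appear $k$ times in the design. For a pooled batch take $(g,k)=(1,m)$. For a staged batch take $(g,k)=(\lceil m/\eta\rceil,1)$. Define the layer sizes backwards by

$$N_H=g,\qquad\chi_t=2N_{t+1}/\eta,\qquad N_t=\lceil5Hg^2\chi_t^k\rceil\qquad(1\le t<H).$$

**Space.** Let $N\ge2N_1$ be a power of 2. The space $\ell_s^N$ contains unit vectors $v_1,\dots,v_N$ at mutual distance $\kappa$. For $s\le2$, take the standard basis. For $s\ge2$, take the rows of a Hadamard matrix multiplied by $N^{-1/s}$.

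Define gaps by $\Delta_{H+1}=0$ and $\Delta_t=\max\{1,(\Delta_{t+1}+2R)/L\}$ for $0\le t\le H$. Put $\tau_t=\sum_{j<t}\Delta_j$, so that $\tau_{H+2}=\tau_{H+1}$. For $0\le t\le H+1$, *layer $t$* is the set $\{(\tau_t,v):\|v\|\le R\}$, and its *centre* is $(\tau_t,0)$. The space $\mathcal X\subset\ell_s^{1+N}$ is the union of the layers. The initial state $x_0$ is the centre of layer 0, and $o$ denotes the centre of layer $H+1$.

**Leaves.** Put $V_0=\{(\tau_0,\alpha v_1)\}$. For $1\le t\le H$, put $V_t=\{(\tau_t,r_tv_j):j\le2N_t\}$ and split it into halves $V^+_t$ and $V^-_t$. Distinct points of $V_t$ are $\delta_t$ apart.

**Design.** Let $P_0$ consist of $m$ copies of the point of $V_0$. For $1\le t\le H$, let $P_t$ consist of $k$ copies of each point of $V_t$. For $t>H$, let $P_t$ consist of $m$ copies of $o$. Each block has at least $m$ elements. The design is made of $P_0,\dots,P_{T-1}$, and in the staged case these blocks are the pools.

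**Cost.** All systems share the cost

$$c(x)=\min\{1,\operatorname{dist}(x,O)\},\qquad O=\{x_0,o\}\cup\bigcup_{t=1}^HV^-_t.$$

It is 1-Lipschitz and vanishes on $O$. Since different layers are at least 1 apart, it is at least $\min\{1,\delta_t\}$ on $V^+_t$.

**Dynamics.** A system is specified by a sign $b\in\{+,-\}$ and by sets $G_t\subset V^b_t$ of size $g$, for $1\le t\le H$. Put $G_0=\{x_0\}$. On layer $t\le H$ define

$$h_t(x)=\max\{0,\,1-\operatorname{dist}(x,G_t)/\delta_t\}.$$

This function is $1/\delta_t$-Lipschitz. It equals 1 on $G_t$ and 0 on $V_t\setminus G_t$.

A disturbance $w$ has the following independent components: a bit $\omega$ with $\mathbb P(\omega=1)=\eta$ and, for each $1\le t\le H$, a uniform point $(\tau_t,A_t)$ of $G_t$ and a uniform point $(\tau_t,A'_t)$ of $V_t$. For $x$ in layer $t<H$, put

$$f(x,w)=\begin{cases}\big(\tau_{t+1},\;h_t(x)A_{t+1}\big)&\text{if }\omega=0,\\ \big(\tau_{t+1},\;(1-h_t(x))A'_{t+1}\big)&\text{if }\omega=1.\end{cases}$$

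On layers $H$ and $H+1$, put $f(x,w)=o$.

### B.2 Two lemmas

**Lemma 4.** *Each of these systems satisfies (A1) and $\max_{t<T}a_t\le\alpha$. Its cost-to-go is at least $3\Phi/4$ if $b=+$, and at most $\Phi/4$ if $b=-$.*

*Proof.* *Lipschitz continuity.* Fix $w$. Within a layer $t<H$, the map $f(\cdot,w)$ has Lipschitz constant at most $r_{t+1}/\delta_t=L$. It is constant on the last two layers. For $x$ in layer $t$ and $x'$ in layer $t'>t$,

$$\|f(x,w)-f(x',w)\|\le2R+\sum_{j=t}^{t'-1}\Delta_{j+1}\le L\sum_{j=t}^{t'-1}\Delta_j\le L\|x-x'\|.$$

*Dispersion.* Call a trajectory *regular* if $\omega=0$ at each of its first $H$ steps. This has probability at least $1-H\eta$. Given regularity, $x_t$ is uniform on $G_t$ for $1\le t\le H$. On every trajectory, $x_t$ lies in layer $t$ for $t\le H$ and equals $o$ afterwards. In particular, $a_0\le\alpha$, and $a_t=0$ for $t>H$.

Let $1\le t\le H$ with $t<T$. In the pooled case, the distance from $x_t$ to its $m$-th nearest neighbour is 0 on regular trajectories and at most $2R$ on the others. Hence $a_t\le2RH\eta\le\alpha$.

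In the staged case, take $m$ independent trajectories. If a trajectory is regular and its state $x_t$ differs from those of all earlier trajectories, match that state to its own copy in $P_t$. A given trajectory fails this condition with probability at most $H\eta+m/g\le(H+1)\eta$. Match the remaining states injectively to other points of $P_t$, at distance at most $2R$ each. Hence $a_t\le2R(H+1)\eta\le\alpha$.

*Values.* Costs are incurred only at times $1,\dots,H$, so every return lies in $[0,H]$. A regular trajectory has return 0 if $b=-$, and return at least $\Phi$ if $b=+$. The cost-to-go is therefore at most $H^2\eta\le\Phi/4$ in the first case. In the second it is at least $(1-H\eta)\Phi\ge\Phi-H^2\eta\ge3\Phi/4$. ∎

Let $\mathbb P_b$ be the law of the batch when $G_1,\dots,G_H$ are independent, with $G_t$ a uniformly random $g$-subset of $V^b_t$.

**Lemma 5.** *The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $1/2$.*

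*Proof.* The observed costs are the same for all systems. So are the laws of the successors of design points outside layers $1,\dots,H-1$.

Let $1\le t<H$. The successor of a design point in $V_t\setminus G_t$ has a law $Q_t$ that does not depend on the system. It is the next centre with probability $1-\eta$, and a uniform point of $V_{t+1}$ otherwise. The successor of a point in $G_t$ is the next centre with probability $\eta$, and a uniform point of $G_{t+1}$ otherwise. The density of this second law with respect to $Q_t$ is at most

$$\max\Big\{\frac\eta{1-\eta},\ \frac{2N_{t+1}(1-\eta)}{g\eta}\Big\}\le\chi_t.$$

Let $\mathbb Q$ be the law of the batch in which all successors are independent and every design point of each such layer $t$ uses $Q_t$. Let $\Lambda_G$ be the density, with respect to $\mathbb Q$, of the batch generated by $G=(G_t)_t$.

For two choices $G$ and $G'$, the expectation $\mathbb E_{\mathbb Q}[\Lambda_G\Lambda_{G'}]$ factors over the design points. A factor equals 1 unless the point lies in some $G_t\cap G'_t$, in which case it is at most $\chi_t$. Therefore

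$$\mathbb E_{\mathbb Q}[\Lambda_G\Lambda_{G'}]\le\prod_{t=1}^{H-1}\chi_t^{\,k|G_t\cap G'_t|}.$$

Now draw $G$ and $G'$ independently, with the same sign $b$. A given $j$-subset of $G_t$ lies in $G'_t$ with probability at most $(g/N_t)^j$. For $y\ge1$, the expansion $y^{|G_t\cap G'_t|}=\sum_{U\subset G_t\cap G'_t}(y-1)^{|U|}$ gives

$$\mathbb E\,y^{|G_t\cap G'_t|}\le\sum_j\binom gj\Big(\frac{gy}{N_t}\Big)^j\le\exp(g^2y/N_t).$$

For $y=\chi_t^k$, the right-hand side is at most $e^{1/(5H)}$. By independence of the layers,

$$\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P_b}{d\mathbb Q}\Big)^2\Big]\le e^{1/5}<\frac54.$$

By the Cauchy–Schwarz inequality, $\mathbb P_b$ is within total variation distance $\frac12\sqrt{5/4-1}=\frac14$ of $\mathbb Q$. This holds for both signs. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** By Lemma 5, every estimator satisfies

$$\mathbb P_+(\hat J\le\Phi/2)+\mathbb P_-(\hat J>\Phi/2)\ge1/2.$$

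One of these probabilities is at least $1/4$. Since it is an average over systems, the same bound holds for some system of that sign. By Lemma 4, this system has $|\hat J-J^\mu|\ge\Phi/4$ with probability at least $1/4$. Its expected error is at least $\Phi/16$, and (9) completes the proof. ∎

**Proof of Corollary 1.** The upper bounds follow from Lemma 1 and Theorem 1. Theorem 2 gives the lower bound of order $\varphi_{\kappa_sL}(\alpha)$, and its case $s=1$ covers the supremum over all norms.

It remains to obtain $m^{-1/2}$. Take two states $x_0$ and $o$ at distance 1, with $f\equiv o$, $c(o,w)=0$ and $c(x_0,w)=w\in\{0,1\}$. Let $P_0$ consist of $m$ copies of $x_0$, and each later block of $m$ copies of $o$. Then every $a_t$ is 0, and the task is to estimate a Bernoulli mean from $m$ samples.

For the means $1/2$ and $1/2+1/(4\sqrt m)$, the total variation distance between the samples is at most $\frac12\sqrt{e^{1/4}-1}<\frac12$. The testing argument above gives an expected error of at least $1/(32\sqrt m)$. The larger of the two lower bounds is at least half their sum. ∎

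### B.4 Size of the staged instances

Fix $\gamma$ and $L$, let $\alpha\to0$, and take $m=\lceil\alpha^{-2}\rceil$ and $T=O(\log(1/\alpha))$. Then $H=O(\log(1/\alpha))$, and $R$, $1/\eta$ and $g$ are bounded by powers of $1/\alpha$. Since $k=1$, we have $N_t\le11Hg^2N_{t+1}/\eta$. Thus $\log N_1$ and $\log n$ are $O(\log^2(1/\alpha))$.

The proof uses only that the $v_j$ are unit vectors at mutual distance at least $\kappa$. For $s=\infty$, they can be distinct sign vectors in dimension $\lceil\log_2(2N_1)\rceil$.

For $s=2$, Hoeffding's inequality and a union bound give $2N_1$ normalized sign vectors in dimension $O(H^2\log N_1)$ whose pairwise inner products are at most $1/(2H)$. Their mutual distances are at least $\sqrt2\,(1-1/(2H))$. Using this value of $\kappa$, with the same $H$, reduces $\Phi$ by a factor of at most 2.

## C Proof of Theorem 3

**(i)** By (4), $D^i_t\le\psi^i_t+LD^i_{t-1}$, and hence $D^i_t\le\sum_{j\le t}L^{t-j}\psi^i_j$. It follows that $|\hat J^\theta-\tilde J^\theta|\le\hat B^\theta$ for every $\theta$. With $\varepsilon=\max_\theta|\tilde J^\theta-J^\theta|$, we get

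$$J^{\hat\theta}\le\hat J^{\hat\theta}+\hat B^{\hat\theta}+\varepsilon\le\hat J^\theta+\hat B^\theta+\varepsilon\le J^\theta+2\hat B^\theta+2\varepsilon.\tag{10}$$

Consider a time with $p_t\ge1$. By Lemma 2 and the maximal inequality that follows from Hoeffding's lemma, the largest deviation among the $|\Theta|$ sample means has expectation at most $\sqrt{\ln(2|\Theta|)/(2p_t)}$. This needs no independence between policies. Summing over time, including the terms with $p_t=0$, gives $\mathbb E\varepsilon\le\sqrt{2\ln(2|\Theta|)}\,M$.

Next, (4) gives $\mathbb E\psi^i_j\le e_j+Le_{j-1}$. By (7),

$$\sum_{j\le t}L^{t-j}\,\mathbb E\psi^i_j\le2\sum_{j\le t}L^{t-j}e_j\le\frac{16\kappa}{\kappa-1}\sum_{j\le t}(\kappa L)^{t-j}a_j.$$

For $\kappa\ge\sqrt2$, the constant is at most 55. By (8), $\mathbb E\hat B^\theta\le\frac{55}{1-\gamma}\varphi_{\kappa L}(\alpha^{\mu^\theta}_m)$. Taking expectations in (10) proves (i).

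**(ii)** Add to the construction of Appendix B.1 a second action $u^*\ge\max\{1,\operatorname{diam}(\mathcal X)/L\}$. Under this action, layer $t$ is sent to the centre of layer $\min\{t+1,H+1\}$. The cost is $\frac12\min\{1,\delta_t\}$ for $1\le t\le H$, and 0 on the other layers. The two policies are the constants $0$ and $u^*$. Both satisfy (A1), by the proof of Lemma 4 and the choice of $u^*$.

The second policy has a deterministic trajectory and cost-to-go $\Phi/2$. Add $m$ copies of its pair $Z_t$ to each block $P_t$. Its dispersion is then 0, and that of the first policy does not increase. The new transitions are the same for all systems, so Lemma 5 still holds.

By Lemma 4, the sign $b$ determines which policy is better, and a wrong choice costs at least $\Phi/4$. By Lemma 5, every procedure chooses wrongly with probability at least $1/4$ for some system. Its expected regret there is at least $\Phi/16$, and (9) completes the proof. ∎

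## References

A. Abadie and J. L'Hour. A penalized synthetic control estimator for disaggregated data. *Journal of the American Statistical Association*, 116, 2021.

S. Arndt, J. Ascher and K. Pruhs. Resource augmentation analysis of the greedy algorithm for the online transportation problem. arXiv:2307.08832, 2023.

R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst. Inferring bounds on the performance of a control policy from a sample of trajectories. *IEEE ADPRL*, 2009.

R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.

R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 208, 2013.

R. Fonteneau and Prashanth L. A. Simultaneous perturbation algorithms for batch off-policy search. arXiv:1403.4514, 2014.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

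M. Giegrich, R. Oomen and C. Reisinger. $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836, 2023.

M. Haußmann, M. M. Çelikok and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.

Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

Z. Tang, Y. Feng, N. Zhang, J. Peng and Q. Liu. Off-policy interval estimation with Lipschitz value iteration. *NeurIPS*, 2020.

R. Wang, D. P. Foster and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

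J. H. Wells and L. R. Williams. *Embeddings and Extensions in Analysis*. Springer, 1975.
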